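# A Sharp Balance Threshold for Factions in Signed Networks with Weak Latent Traits

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural balance theory links a local pattern in signed networks, an excess of balanced triangles, to a global one, a split into two factions. Tang and Zhu showed that a partition of the latent space produces population-level balance. In this paper, we study the converse. The edges follow a sparse logistic inner-product model with bounded degree heterogeneity and independent sub-Gaussian latent traits. The traits are weak, in that their covariance satisfies $\operatorname{tr}\Sigma^2=o(\log n)$ and $\operatorname{tr}\Sigma^{m_0}\to0$ for some fixed $m_0$. When $\operatorname{tr}\Sigma^4\to c^2$, we show that the critical level of balance is exactly $(2\Phi(c)-1)^3$, where $\Phi$ is the standard normal distribution function. Above this level, under every latent space mechanism for the signs, some split into two factions beats chance by a constant margin. For $c>0$, homophily alone reaches the critical level while no split beats chance. If the edge density is $n^{-\beta+o(1)}$ with $0<\beta<1/2$, the same threshold holds with high probability for all signings of the observed graph simultaneously, and the exponent $1/2$ cannot be increased. The main tool is a triangle counting lemma that remains valid when these networks have unboundedly many times more triangles than a random graph of the same density.

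## 1 Introduction

Signed networks record who is related to whom and whether each relation is friendly or hostile. Their best-known organizing principle is structural balance. A triangle is *balanced* when the product of its signs is positive. By the theorem of Harary (1953), a complete network with only balanced triangles splits into two factions, one of which may be empty, with positive edges within factions and negative edges between them. This theorem is the reason that triangle counts are read as evidence about global structure.

Observed networks, however, are sparse and only partly balanced, and for them this reading is in doubt. Leskovec et al. (2010) found that balance helps to predict signs locally, but saw essentially no evidence of a division into factions. They pointed to the passage from local to global structure as a source of open questions.

Tang and Zhu (2023) gave the statistical formulation that we use. They call a random signed network *population-level balanced* if the expected sign of a triangle is positive, and they show that a two-part division of the latent space is sufficient for this property. Later work gives confidence intervals for the degree of balance (X. Chen et al. 2024) and builds the division into block models (Y. Chen et al. 2026). These results measure balance or derive it from factions. They do not say when balance implies factions.

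In this paper, we answer that question for inner-product models with many weak latent traits. Let $A\in\{-1,0,1\}^{n\times n}$ be the signed adjacency matrix and let $u_i$ be the latent variable of node $i$. As in Tang and Zhu (2023), given the latent variables, the edges receive independent signs, and the logit of a positive sign is a symmetric function $f(u_i,u_j)$.

**Definition 1 (Balance and polarization).** The balance and the polarization of the sign mechanism $f$ are
$$\operatorname{bal}(f)=E\big(A_{12}A_{23}A_{31}\,\big|\,|A_{12}A_{23}A_{31}|=1\big),\qquad \operatorname{pol}(f)=\sup_s E\big(A_{12}\,s(u_1)s(u_2)\,\big|\,|A_{12}|=1\big),$$
where $s$ ranges over measurable functions with values in $[-1,1]$.

Here $s$ sends a node to the first faction with probability $(1+s(u))/2$. Thus $(1+\operatorname{bal})/2$ is the proportion of balanced triangles, and $(1+\operatorname{pol})/2$ is the proportion of edges that agree with the best split. A random split agrees with half of the edges, so $\operatorname{pol}=0$ means that there are no factions at all.

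The key finding is that balance forces factions only above a critical level, which has the closed form $(2\Phi(c)-1)^3$. The constant $c$ depends only on the model for the unsigned graph. It measures how unevenly the triangles are spread over the edges. We prove this first at the population level, and then for arbitrary signings of the observed graph, where no model for the signs is needed.

Several earlier lines of work are close to ours. On the complete graph, polarization is at least balance. This is the coboundary expansion of the simplex (Meshulam and Wallach 2009; Gromov 2010). Transference theorems carry such inequalities to sparse random graphs (Conlon and Gowers 2016), and to graphs whose small subgraph counts match those of a random graph (Conlon et al. 2015). Our graphs fall outside both settings when $c>0$, because their triangle counts are too large by an unbounded factor. Conlon et al. (2021) require only a bound on the number of 4-cycles, but their counting lemma is for 5-cycles.

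It is also known that homophily can imitate balance (Pham et al. 2022), and Feng et al. (2022) correct for the dependence of signs on the number of common neighbors. To our knowledge, the largest balance that is possible without factions has not previously been determined in a model where it lies strictly between zero and one.

This paper is organized as follows. We describe the model in Section 2 and state the results in Section 3. Section 4 discusses their limits. All proofs are in the Supplemental Material that follows the references.

## 2 A Latent Space Model with Weak Traits

The latent variables $u_i=(a_i,\xi_i)$, $1\le i\le n$, are i.i.d. The *type* $a_i$ has a fixed law $\lambda$ on a standard Borel space. The vector of *traits* $\xi_i\in\mathbf R^k$ is independent of $a_i$ and has independent coordinates with
$$E\xi_{il}=0,\qquad E\xi_{il}^2=1,\qquad E\exp(\xi_{il}^2/M)\le2$$
for a fixed $M$. The latent position is $z_i=\Sigma^{1/2}\xi_i$, where $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$. After a rotation, this includes every centered Gaussian law for $z_i$.

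Given the latent variables, the unsigned graph $G=|A|$ has no self-loops and has independent edges:
$$G_{ij}\sim\operatorname{Bernoulli}(P_{ij}),\qquad \operatorname{logit}P_{ij}=-\beta\log n+b(a_i,a_j)+z_i^\top z_j. \tag{1}$$
Here $\beta>0$ is fixed, and $b$ is a fixed bounded symmetric measurable function. We call $b$ *additive* if $b(a,a')=\alpha(a)+\alpha(a')$. In that case (1) is the inner-product model with degree parameters of Ma et al. (2020), which Tang and Zhu (2023) use for the edges. A general $b$ also allows communities, or bounded latent positions of fixed dimension.

The dimension $k$, the matrix $\Sigma$ and the laws of the traits may change with $n$. We assume throughout that

- **(A1)** $\operatorname{tr}\Sigma^2=o(\log n)$;
- **(A2)** $\operatorname{tr}\Sigma^{m_0}\to0$ for some fixed $m_0>0$;
- **(A3)** $\operatorname{tr}\Sigma^4\to c^2$ for some $c\in[0,\infty]$.

Assumption (A2) says that each trait is weak. When $c<\infty$, it is equivalent to $\max_l\sigma_l\to0$. Together with (A1), it keeps the edge probabilities of order $n^{-\beta+o(1)}$.

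The sign logit $f$ is unrestricted and may change with $n$. Since the type can carry an extra uniform variable that $b$ ignores, this covers latent polar variables of any dimension, with any dependence on the positions.

**Notation.** Put $K=e^b$ and
$$\kappa=2\Phi(c)-1,\qquad \Delta=E\,K(a_1,a_2)K(a_2,a_3)K(a_3,a_1),\qquad \Lambda=\frac{\{E\,K(a_1,a_2)^2\}^{3/2}}{\Delta}.$$
Comparing sums of powers of the eigenvalues of $K$ gives $\Lambda\ge1$. If $b$ is additive, then $\Lambda=1$.

**Meaning of $c$.** The *embeddedness* of an edge is the number of triangles that contain it. Take Gaussian traits and additive $b$, and replace the logistic function by its sparse limit, the exponential. The expected embeddedness of $ij$, divided by the expected degrees of $i$ and $j$, is then proportional to $e^{S_{ij}}$, where
$$S_{ij}=z_i^\top\Sigma z_j$$
is the *similarity* of the two nodes. Over the edges, $S_{ij}$ has standard deviation tending to $c$. So $c$ is the spread of degree-corrected embeddedness on the logarithmic scale.

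## 3 Theoretical Results

### 3.1 Results at the population level

**Theorem 1.** *Consider model (1) under (A1)–(A3), with any $\beta>0$.*

*(i) For every $\varepsilon>0$ there is $\eta>0$ such that, for all large $n$, every sign mechanism $f$ with $\operatorname{bal}(f)\ge\Lambda\kappa^3+\varepsilon$ has $\operatorname{pol}(f)\ge\eta$.*

*(ii) If $c>0$, there are constants $\bar S_n$ such that the homophily mechanism $f(u_i,u_j)=n(S_{ij}-\bar S_n)$ has $\operatorname{bal}(f)\to\kappa^3$ and $\operatorname{pol}(f)\to0$.*

*In particular, for additive $b$ the critical level of balance is exactly $(2\Phi(c)-1)^3$.*

The critical level in the additive model does not depend on the laws of the traits, the degree parameters or the sparsity. For general $b$, the theorem still gives a necessary and sufficient condition: every fixed positive level of balance forces factions if and only if $\operatorname{tr}\Sigma^4\to0$.

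**Example 1.** Let $\Sigma=k^{-1/2}I_k$ with $k\to\infty$. This corresponds to the normalization in the simulations of Tang and Zhu (2023). Then $c=0$, and any fixed excess of balanced triangles forces factions.

**Example 2.** Let $\Sigma=\sqrt c\,k^{-1/4}I_k$, where $k\to\infty$ and $k=o(\log^2n)$, and let $b$ be additive. The critical proportion $(1+\kappa^3)/2$ of balanced triangles is as follows.

| $c$ | 0.5 | 1 | 1.5 | 2 |
|---|---|---|---|---|
| Critical proportion | 52.8% | 65.9% | 82.5% | 93.5% |

When $c=\infty$, Theorem 1(ii) gives networks in which almost all triangles are balanced and no split beats chance.

### 3.2 Results for the observed network

We now drop the model for the signs. A *signing* of $G$ is any symmetric matrix $A$ with $|A|=G$ entrywise. It may depend on the whole graph and on all latent variables. Define
$$\operatorname{bal}(A)=\frac{\operatorname{tr}A^3}{\operatorname{tr}G^3},\qquad \operatorname{pol}(A)=\max_{s\in\{\pm1\}^n}\frac{s^\top As}{1_n^\top G1_n}.$$
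The quantity $(1-\operatorname{pol}(A))/2$ is the usual frustration index divided by the number of edges.

**Theorem 2.** *Consider model (1) under (A1)–(A3), with $0<\beta<1/2$.*

*(i) For every $\varepsilon>0$ there is $\eta>0$ such that, with probability tending to one, every signing $A$ of $G$ with $\operatorname{bal}(A)\ge\Lambda\kappa^3+\varepsilon$ has $\operatorname{pol}(A)\ge\eta$.*

*(ii) If $c>0$, give the edge $ij$ a positive sign exactly when $S_{ij}\ge\bar S_n$. Then, in probability,*
$$\operatorname{bal}(A)\to\kappa^3,\qquad \max_{s\in\{\pm1\}^n}\frac{|s^\top As|}{1_n^\top G1_n}\to0.$$

Part (i) applies equally to signs produced by strategic behavior or by balance dynamics on the graph. The next result shows that its range of sparsity cannot be extended beyond $\beta=1/2$.

**Proposition 1.** *Assume (A1) and (A2), and let $1/2<\beta<1$. With probability tending to one, $G$ has a signing with $\operatorname{bal}(A)=1$ and $\operatorname{pol}(A)=o(1)$.*

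**Remark 1.** Allowing more than two factions, as in Davis (1967), does not change the threshold in Theorem 2. For any partition, the matrix that indicates common membership equals $E\,ss^\top$, where $s$ gives each group an independent fair sign. So under the signing in (ii), every partition, with any number of groups, agrees with a proportion $1/2+o(1)$ of the edges.

### 3.3 Results for edges weighted by embeddedness

The homophily mechanism puts positive signs on the edges that lie in many triangles. In the additive model, unequal embeddedness turns out to be the only obstacle to a stochastic form of Harary's theorem. Define the weighted polarizations
$$\operatorname{pol}_\triangle(f)=\sup_sE\big(A_{12}\,s(u_1)s(u_2)\,\big|\,|A_{12}A_{23}A_{31}|=1\big),\qquad \operatorname{pol}_\triangle(A)=\max_{s\in\{\pm1\}^n}\frac{s^\top(A\circ G^2)s}{\operatorname{tr}G^3},$$
where $\circ$ is the entrywise product.

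**Theorem 3.** *Assume (A1) and (A2), and let $b$ be additive. Then $\operatorname{pol}_\triangle(f)\ge\operatorname{bal}(f)-o(1)$ uniformly in $f$. If $0<\beta<1/2$, then with probability tending to one, $\operatorname{pol}_\triangle(A)\ge\operatorname{bal}(A)-o(1)$ for all signings $A$ of $G$.*

This is the inequality known for the complete graph, with the same constant. It holds for every $c$, including $c=\infty$.

**Remark 2.** The key ingredient is Lemma S4. It says that a function on the edges of triangles that is uncorrelated with all products $h(u_i)h'(u_j)$ contributes nothing to triangle counts. Comparison with a random graph does not give this. For Gaussian traits and constant $b$, the triangle probability exceeds the cube of the edge probability by the factor $\exp\{\operatorname{tr}\Sigma^3+O(\operatorname{tr}\Sigma^4)+o(1)\}$, which diverges whenever $c>0$.

Instead, we unfold a triangle into a hexagon and then change the joint law of its non-adjacent nodes until two opposite edges are independent. The old and new laws may be almost mutually singular. Even so, products of edge functions cannot tell them apart, because maximal correlation does not accumulate over independent traits.

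## 4 Discussion

In this paper, we determine how much balance is needed to infer factions in inner-product networks with weak independent traits. The answer depends on the heterogeneity of embeddedness, so a proportion of balanced triangles cannot be interpreted without reference to the unsigned graph.

The results have several limits. The margin $\eta$ comes from a compactness argument and is not explicit. For non-additive $b$ and $0<c<\infty$, we only locate the critical level between $\kappa^3$ and $\Lambda\kappa^3$. We do not treat the observed network at the boundary $\beta=1/2$. Dependent traits, and a growing number of strong traits, are also outside our assumptions. It would be useful to know whether other ways of producing balance without factions appear there.

## References

Chen, X., Y. Wang, and W. Tang. 2024. "Nonparametric inference for balance in signed networks." arXiv:2409.06172.

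Chen, Y., W. Tang, and J. Zhu. 2026. "Balanced stochastic block model for community detection in signed networks." arXiv:2602.14942.

Conlon, D., J. Fox, B. Sudakov, and Y. Zhao. 2021. "The regularity method for graphs with few 4-cycles." *Journal of the London Mathematical Society* 104: 2376–2401.

Conlon, D., J. Fox, and Y. Zhao. 2015. "A relative Szemerédi theorem." *Geometric and Functional Analysis* 25: 733–762.

Conlon, D., and W. T. Gowers. 2016. "Combinatorial theorems in sparse random sets." *Annals of Mathematics* 184: 367–454.

Davis, J. A. 1967. "Clustering and structural balance in graphs." *Human Relations* 20: 181–187.

Feng, D., R. Altmeyer, D. Stafford, N. A. Christakis, and H. H. Zhou. 2022. "Testing for balance in social networks." *Journal of the American Statistical Association* 117: 156–174.

Frieze, A., and R. Kannan. 1999. "Quick approximation to matrices and applications." *Combinatorica* 19: 175–220.

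Gromov, M. 2010. "Singularities, expanders and topology of maps. Part 2." *Geometric and Functional Analysis* 20: 416–526.

Harary, F. 1953. "On the notion of balance of a signed graph." *Michigan Mathematical Journal* 2: 143–146.

Ledoux, M., and M. Talagrand. 1991. *Probability in Banach Spaces.* Springer.

Leskovec, J., D. Huttenlocher, and J. Kleinberg. 2010. "Predicting positive and negative links in online social networks." *Proceedings of WWW 2010*, 641–650.

Ma, Z., Z. Ma, and H. Yuan. 2020. "Universal latent space model fitting for large networks with edge covariates." *Journal of Machine Learning Research* 21 (4): 1–67.

Meshulam, R., and N. Wallach. 2009. "Homological connectivity of random $k$-dimensional complexes." *Random Structures & Algorithms* 34: 408–417.

Pham, T. M., J. Korbel, R. Hanel, and S. Thurner. 2022. "Empirical social triad statistics can be explained with dyadic homophilic interactions." *Proceedings of the National Academy of Sciences* 119: e2121103119.

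Rudelson, M., and R. Vershynin. 2007. "Sampling from large matrices: an approach through geometric functional analysis." *Journal of the ACM* 54 (4): 21.

Tang, W., and J. Zhu. 2023. "Population-level balance in signed networks." arXiv:2309.00193.

Witsenhausen, H. S. 1975. "On sequences of pairs of dependent random variables." *SIAM Journal on Applied Mathematics* 28: 100–113.

# Supplemental Material

## S1 Notation and Reduction

Let $\rho=\max_l\sigma_l$, which tends to zero by (A2). We take $n$ large. Constants $C$, and those implicit in $O(\cdot)$, do not depend on $n$ or on the trait $l$. Test functions $h,h'$ are bounded by one. Subscripts indicate arguments, so that $K_{12}=K(a_1,a_2)$.

**Typical nodes.** Call a node *typical* if $|\xi_l|\le\sigma_l^{-1/4}$ for all $l$. Trait $l$ violates this bound with probability at most $2\exp(-\sigma_l^{-1/2}/M)$, which is smaller than any fixed power of $\sigma_l$. By (A2), a node is therefore typical with probability $1-o(1)$. Let $\mu=\lambda\otimes\mu_1\otimes\dots\otimes\mu_k$ be the law of a typical node. The $\mu_l$ are uniformly sub-Gaussian, with mean $O(\sigma_l^2)$ and variance $1+O(\sigma_l^2)$.

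Let $Q$ and $T$ be the probability laws on pairs and triples given by
$$dQ\propto e^{z_1^\top z_2}\,d\mu^2,\qquad dT\propto e^{z_1^\top z_2+z_2^\top z_3+z_3^\top z_1}\,d\mu^3 .$$
Write $T_2$ and $T_1$ for the marginals of $T$, and put $q=dQ/d\mu^2$ and $t=dT_2/d\mu^2$.

**Flat laws.** A law $R$ on $m$-tuples, $m\le6$, is *flat* if its density with respect to $\mu^m$ is $r=\prod_l r_l$, where $r_l$ is a probability density that depends only on the vector $x\in\mathbf R^m$ of $l$-th traits and
$$|r_l(x)-1|\le C\sigma_l(1+\|x\|^2).$$
On the support of $\mu_l^m$, the right side is $O(\sqrt\rho)$. The laws $Q$ and $T$ are flat. Flatness is preserved by taking marginals, and by drawing some of the nodes twice, conditionally independently given the others. Since $\int(r_l-1)\,d\mu_l^m=0$, (A1) gives, for every fixed $j\ge1$,
$$\int r^j\,d\mu^m\le\prod_l(1+C_j\sigma_l^2)=n^{o(1)}. \tag{S1}$$

Condition a flat law on all nodes except $v$ and $w$. For each trait, the joint density of the remaining two values is within a factor $1+O(\sqrt\rho)$ of the product of its marginals. Their maximal correlation is thus $O(\sqrt\rho)$. For independent pairs of random variables, the maximal correlation between the two resulting vectors is the largest of the individual maximal correlations (Witsenhausen 1975). Hence
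$$\big|\operatorname{Cov}_R\big(h(u_v),h'(u_w)\mid\text{other nodes}\big)\big|\le C\sqrt\rho. \tag{S2}$$

**Two settings.** We prove the population and sample statements together.

- In the *population setting*, $\langle\phi\rangle_R=\int\phi\,dR$ for functions $\phi$ of the latent variables.
- In the *sample setting*, $\langle\phi\rangle_R$ is the average of $r(u_{i_1},\dots,u_{i_m})\,\phi(i_1,\dots,i_m)$ over tuples of distinct typical nodes. Here $\phi$ is an arbitrary function of the node labels.

There are $(1-o_P(1))n$ typical nodes, and given their labels they are i.i.d. with law $\mu$. We continue to write $n$ for their number.

Error terms $o(1)$ are uniform over the bounded functions involved. In the sample setting, this means that their supremum tends to zero in probability. If $d$ is a nonrandom function with $\|d\|_{L^2(\mu^m)}\le n^{o(1)}$, its average over distinct tuples has variance at most $m^2\|d\|_2^2/n$ and so equals $\int d\,d\mu^m+o(1)$. In particular, $\langle1\rangle_R=1+o(1)$ for flat $R$.

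**Lemma S1 (Reduction).** *In the population setting, let $F=\tanh(f/2)$. Then $\operatorname{bal}$, and the objectives at $s$ in the definitions of $\operatorname{pol}$ and $\operatorname{pol}_\triangle$, are respectively within $o(1)$ of*
$$\frac{\langle(KF)_{12}(KF)_{23}(KF)_{31}\rangle_T}{\Delta},\qquad\frac{\langle(KF)_{12}s_1s_2\rangle_Q}{EK_{12}},\qquad\frac{\langle(KF)_{12}K_{23}K_{31}s_1s_2\rangle_T}{\Delta}.$$
*In the sample setting with $\beta<1/2$, with probability tending to one, every signing $A$ has a symmetric $F$ with values in $[-1,1]$ for which the same holds. If $A=G\circ F$ for a given function $F$ of the latent variables, that $F$ may be used.*

*Proof.* Define $\tilde Q$ and $\tilde T$ like $Q$ and $T$, but from the unconditioned law of a node. Their one-trait densities are bounded in $L^2$. By Cauchy–Schwarz, they give atypical nodes probability at most $C\sum_l\exp\{-\sigma_l^{-1/2}/(2M)\}=o(1)$. So they are within $o(1)$ of $Q$ and $T$ in total variation.

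Under $Q$ and $T$, the variable $z_1^\top z_2$ has mean and variance $O(\operatorname{tr}\Sigma^2)$, so $P_{12}\to0$ in probability. Now
$$P_{12}=n^{-\beta}K_{12}\,e^{z_1^\top z_2}(1-P_{12}).$$
Thus the laws of the latent variables given an edge and given a triangle are within $o(1)$ of $K_{12}\,dQ/EK_{12}$ and $K_{12}K_{23}K_{31}\,dT/\Delta$. This proves the population statement.

In the sample setting, Bernstein's inequality for sub-exponential variables gives, with probability tending to one,
$$\max_{i\ne j}|z_i^\top z_j|\le C\big\{(\operatorname{tr}\Sigma^2\,\log n)^{1/2}+\rho\log n\big\}=o(\log n). \tag{S3}$$
Hence $P_{ij}=(1+o(1))n^{-\beta}K_{ij}e^{z_i^\top z_j}=n^{-\beta+o(1)}$ uniformly. Conditionally on the latent variables, Lemma S7 below replaces $(A,G)$ by $(P\circ F,P)$ in all three ratios. By the first paragraph and Markov's inequality, pairs and triples that contain an atypical node carry a vanishing share of the total weight. The remaining sums are constant multiples of the stated brackets, up to a factor $1+o(1)$ in each term. Finally, $\langle K_{12}\rangle_Q\to EK_{12}$ and $\langle K_{12}K_{23}K_{31}\rangle_T\to\Delta$. ∎

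The sample objectives are multilinear in $s$, so their maxima over $\{\pm1\}^n$ and $[-1,1]^n$ agree.

## S2 A Counting Lemma for Triangles

For a function $d$ of $m$ latent variables and two positions $v\neq w$, put
$$\|d\|_{vw}=E\sup_{h,h'}\Big|\iint d\;h(u_v)h'(u_w)\,d\mu(u_v)\,d\mu(u_w)\Big|,$$
where the expectation is over the other variables, i.i.d. from $\mu$. The next lemma uses the symmetrization method of Rudelson and Vershynin (2007).

**Lemma S2 (Sampling).** *Let $\|d\|_2\le n^{o(1)}$. Let $h,h'$ range over functions of $m$ node labels, with $h$ not depending on position $w$ and $h'$ not depending on position $v$. Then the expected supremum of the absolute average of $d\,h\,h'$ over distinct tuples is at most $\|d\|_{vw}+o(1)$.*

*Proof.* Let $V_1,\dots,V_{n'}$ be i.i.d. random elements of $L^2(\nu)$, for a probability measure $\nu$, and let $\epsilon_j$ be independent fair signs. Symmetrization, followed by the contraction principle for the map $|\cdot|$ (Ledoux and Talagrand 1991, Chapter 4), gives
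$$E\sup_h\frac1{n'}\sum_j\Big|\int V_jh\,d\nu\Big|-\sup_hE\Big|\int V_1h\,d\nu\Big|\le2E\Big\|\frac1{n'}\sum_j\epsilon_jV_j\Big\|_{L^1(\nu)}\le2\Big(\frac{E\|V_1\|_2^2}{n'}\Big)^{1/2}.$$

Fix the nodes in the other $m-2$ positions, so that $d$ becomes a kernel $D$. Take two disjoint sets of $n'=\lfloor(n-m+2)/2\rfloor$ remaining nodes, with latent variables $X_i$ and $Y_j$. Apply the inequality first to the columns $(D(X_i,Y_j))_i$, conditionally on the $X_i$. The main term that results is $\sup_{h'}\frac1{n'}\sum_i|\int D(X_i,\cdot)h'\,d\mu|$. Apply it again to the functions $D(X_i,\cdot)$. This yields
$$E\sup_{h,h'}\Big|\frac1{n'^2}\sum_{i,j}D(X_i,Y_j)h_ih'_j\Big|\le\sup_{h,h'}\Big|\iint D\,h\,h'\,d\mu^2\Big|+\frac{4\|D\|_2}{\sqrt{n'}}.$$
The average over distinct pairs is an average of such bipartite averages. Averaging also over the fixed nodes completes the proof. ∎

**Lemma S3 (Decorrelation).** *Let $\Gamma$ be a triangle-free graph on $m\le6$ vertices. Let $R,R'$ be flat laws with the same marginal on each vertex and each edge of $\Gamma$. Then $\langle\phi\rangle_R=\langle\phi\rangle_{R'}+o(1)$ for all products $\phi$ of functions bounded by one that are attached to the vertices and edges of $\Gamma$.*

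*Proof.* Write the Hoeffding decomposition under $\mu_l^m$ as
$$r_l-r'_l=\sum_{U\subseteq[m]}d_{l,U},\qquad d_{l,U}=\sum_{V\subseteq U}(-1)^{|U\setminus V|}E(r_l-r_l'\mid x_V).$$
Each $d_{l,U}$ is $O(\sigma_l(1+\|x\|^2))$ and integrates to zero in each coordinate of $U$. Because the marginals agree, $d_{l,U}=0$ when $U$ is empty, a vertex or an edge. Every other $U$ contains two non-adjacent vertices, since $\Gamma$ is triangle-free.

Pass from $R'$ to $R$ by adding the components for one set $U$ at a time, in all traits simultaneously. There are at most $64$ steps. The intermediate one-trait densities are $1+O(\sqrt\rho)$ and integrate to one, so they define flat laws.

Consider one step, and choose non-adjacent $v,w\in U$. The two laws in this step have the same marginal after deleting $v$, and also after deleting $w$. Given the other nodes, they therefore have the same conditional marginals for $u_v$ and for $u_w$. By (S2), the difference $d$ of their densities satisfies $\|d\|_{vw}\le2C\sqrt\rho$.

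No factor of $\phi$ involves both $v$ and $w$, so $\phi=hh'$ as in Lemma S2. In the population setting, the step changes $\langle\phi\rangle$ by at most $\|d\|_{vw}$. In the sample setting, the change is $o(1)$ by Lemma S2 and (S1). ∎

For a function $F$ on pairs, define $\|F\|_\square=\sup_{h,h'}|\langle F_{12}h_1h'_2\rangle_{T_2}|$.

**Lemma S4 (Counting).** *For all $F,F',F''$ bounded by one,*
$$\langle F_{12}F'_{23}F''_{31}\rangle_T^4\le\|F\|_\square+o(1).$$

*Proof.* **Doubling.** Let $R$ be a flat law on at most four nodes, with marginal $T_2$ on the first two. Let $R^{(2)}$ draw the other nodes twice, conditionally independently. For $H$ and $\phi$ bounded by one, with $\phi'$ the second copy of $\phi$, we claim that
$$\langle H_{12}\phi\rangle_R^2\le\langle\phi\phi'\rangle_{R^{(2)}}+o(1). \tag{S4}$$
In the population setting this is Cauchy–Schwarz.

In the sample setting, the left bracket is the average over $(i,j)$ of $tH\psi$, where $\psi(i,j)$ averages $(r/t)\phi$ over the completions of the tuple. Its square is at most $\langle1\rangle_{T_2}$ times the average of $t\psi^2$. On expanding $\psi^2$, disjoint completions give $(1+O(1/n))\langle\phi\phi'\rangle_{R^{(2)}}$. Overlapping completions form a fraction $O(1/n)$ of the terms. Each has expected weight at most $\int t(r/t)^2\,d\mu^m$, which is $n^{o(1)}$ by Hölder's inequality and (S1), because $r/t$ is also a flat density. This proves (S4).

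**Unfolding the triangle.** Apply (S4) along the edge $23$. This removes $F'$ and leaves the 4-cycle $1,2,1',3$. Apply it again along the edge $12$. This leaves the hexagon $1,3,1',2,1'',3'$, in which the edge $1'2$ carries $F$. Hence
$$\langle F_{12}F'_{23}F''_{31}\rangle_T^4\le\langle\phi\rangle_R+o(1),$$
where $\phi$ is a product of six edge functions, and $R$ is a flat law with marginal $T_2$ on all six edges.

**Separating opposite edges.** Relabel the hexagon cyclically as $x,y,v,y',x',w$, with $F$ on $xy$. Let $\pi_l$ and $t_l$ be the one-trait densities of $T_1$ and $T_2$, and put $e_l=t_l/(\pi_l\otimes\pi_l)-1$. Define
$$\zeta(w\mid x,x')=\prod_l\pi_l(w)\{1+e_l(x,w)+e_l(x',w)\},$$
where each factor is evaluated at the $l$-th traits. The function $e_l$ is $O(\sqrt\rho)$ and integrates to zero against $\pi_l\,d\mu_l$ in each argument. So $\zeta$ is a conditional probability density, and
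$$t(x,y)\,t(x',y')\,\zeta(w\mid x,x')\,\zeta(v\mid y,y')$$
is the density of a flat law $R'$.

Under $R'$, the nodes $x$ and $x'$ are independent with law $T_1$. Integrating out $x'$ shows that $(x,w)$ has law $T_2$, and the same argument applies to the other three edges at $v$ and $w$. Lemma S3 now gives $\langle\phi\rangle_R=\langle\phi\rangle_{R'}+o(1)$.

In the population setting, fix $(x',y')$ and integrate out $w$ and $v$. This produces functions $h(x)$ and $h'(y)$ bounded by one, while $(x,y)$ still has law $T_2$. Therefore $|\langle\phi\rangle_{R'}|\le\|F\|_\square$.

In the sample setting, keep $x,y,x',y'$ distinct, but let $w$ range over all nodes other than $x,x'$, and $v$ over all nodes other than $y,y'$. This adds a fraction $O(1/n)$ of terms, which contribute $o(1)$ by Hölder's inequality and (S1). Averaging over $w$ gives a function $h(x)$, depending on $x'$, with $|h(x)|\le\omega(x,x')$, where $\omega$ is the average of $\zeta(w\mid x,x')$.

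The terms of $\omega$ are conditionally independent with mean one, so $E(\omega-1)^2\le n^{-1+o(1)}$. By Hölder's inequality, truncating $h$ and the corresponding $h'$ to $[-1,1]$ costs $o(1)$. The truncation error is bounded in terms of $\omega$ alone, so this is uniform in the edge functions. For fixed $(x',y')$, set both functions to zero at $x'$ and $y'$. We obtain $|\langle\phi\rangle_{R'}|\le\langle1\rangle_{T_2}\|F\|_\square+o(1)$. ∎

**Lemma S5 (Block approximation).** *For every $\delta>0$ and $C_0>0$ there is $N$ with the following property. Each symmetric $F$ bounded by $C_0$ has a partition of the latent space, or of the typical nodes, into at most $N$ blocks such that*
$$\Big|\langle F_{12}F_{23}F_{31}\rangle_T-\sum_{I,J,H}\pi_I\pi_J\pi_H\bar F_{IJ}\bar F_{JH}\bar F_{HI}\Big|\le\delta+o(1).$$
*Here $\pi_I=\langle1_I\rangle_{T_1}$ and $\bar F_{IJ}=\langle F1_{I\times J}\rangle_{T_2}/\langle1_{I\times J}\rangle_{T_2}$, with $0/0=0$. Moreover, $\langle1_{I\times J}\rangle_{T_2}=\pi_I\pi_J+o(1)$.*

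*Proof.* We use the energy increment argument of Frieze and Kannan (1999). If $\|F-\bar F\|_\square>\delta'$, choose $\pm1$-valued $h,h'$ that witness this and refine the partition by their values. The number of blocks at most quadruples, and $\langle\bar F^2\rangle_{T_2}$ increases by at least $\delta'^2/2$. After a bounded number of steps, $\|F-\bar F\|_\square\le\delta'$.

Three applications of Lemma S4 then replace $F$ by $\bar F$ at a cost of $O(\delta'^{1/4})+o(1)$. Lemma S3, applied with an edgeless $\Gamma$ and with $R'$ a power of $T_1$, gives $\langle1_{I\times J}\rangle_{T_2}=\pi_I\pi_J+o(1)$ and $\langle1_{I\times J\times H}\rangle_T=\pi_I\pi_J\pi_H+o(1)$. It remains to take $\delta'$ small. ∎

## S3 The Similarity of Two Nodes

Let $S=z_1^\top\Sigma z_2=\sum_l\sigma_l^2\xi_{1l}\xi_{2l}$ and $c_n^2=\operatorname{tr}\Sigma^4$, and let $W$ be standard normal. Put $(\tau,c')=(1,c)$ if $c<\infty$, and $(\tau,c')=(c_n,1)$ if $c=\infty$.

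**Lemma S6.** *Let $R$ be $Q$ or $T_2$, and let $Y=(S-E_RS)/\tau$.*

*(a) $\operatorname{Var}_RS=(1+o(1))c_n^2$ and $E_{T_2}S-E_QS=(1+o(1))c_n^2$.*

*(b) Let $\varphi$ be a fixed function with $|\varphi(y)|\le Ce^{C|y|}$ that is almost surely continuous at $c'W$. Then*
$$\sup_{h,h'}\big|\big\langle K_{12}\{\varphi(Y)-E\varphi(c'W)\}h_1h'_2\big\rangle_R\big|=o(1).$$

*(c) Let $c<\infty$ and $L=\exp(S-E_{T_2}S+c^2)$. For every $\delta>0$ there are a constant $D$ and functions $g=g_n$ with $0\le g\le D$ such that, for large $n$,*
$$\int|L^{-1}t-g_1g_2\,q|\,d\mu^2\le\delta.$$

*Proof.* Write $x,y$ for the $l$-th traits of the two nodes, and $\psi_l$ for the cumulant generating function of $\mu_l$. Integrating out the third node of $T$ gives
$$\frac{t_l}{q_l}\propto\exp\psi_l(\sigma_l(x+y)),\qquad\psi_l(\sigma_l(x+y))=\frac{\sigma_l^2(x+y)^2}2+O\big(\sigma_l^3(1+|x|^3+|y|^3)\big). \tag{S5}$$

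(a) By flatness, the moments of $(x,y)$ under $R$ are within $O(\sigma_l)$ of those under $\mu_l^2$. Hence $\operatorname{Var}_R(xy)=1+O(\sigma_l)$. By (S5),
$$E_{T_2}xy-E_Qxy=\sigma_l^2\operatorname{Cov}_Q\big(xy,(x+y)^2/2\big)+O(\sigma_l^3)=\sigma_l^2+O(\sigma_l^3).$$
Multiply by $\sigma_l^4$ and $\sigma_l^2$ respectively, and sum over $l$.

(b) Fix a real $\theta$, and put $\theta_l=\theta\sigma_l^2/\tau$. Then
$$\log E_Re^{\theta Y}=\sum_l\big\{\tfrac12\theta_l^2\operatorname{Var}_R(xy)+O(|\theta_l|^3)\big\}\to\tfrac12\theta^2c'^2 .$$
The tilted law $R^\theta\propto e^{\theta Y}R$ is flat. Since $E_R(y\mid x)=O(\sigma_l(1+x^2))$, we have
$$E_R(e^{\theta_lxy}\mid x)=1+O\big(\sigma_l^3(1+|x|^3)/\tau\big).$$
The one-node marginals of $R^\theta$ and $R$ are therefore product laws at $\chi^2$ distance $O(\operatorname{tr}\Sigma^6/\tau^2)=O(\rho^2)$. Applying (S2) to $R^\theta$ and to $R$ gives
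$$E_R\big(e^{\theta Y}1_{I\times J}\big)=e^{\theta^2c'^2/2}R(I\times J)+o(1), \tag{S6}$$
uniformly over sets $I,J$ of trait vectors.

Take any sequence of such sets along which $R(I\times J)$ converges. If the limit is positive, (S6) shows that the conditional moment generating functions of $Y$ converge to that of $c'W$. Hence $E_R(\varphi(Y)\mid I\times J)\to E\varphi(c'W)$. If the limit is zero, (S6) and the growth bound give $E_R|\varphi(Y)|1_{I\times J}\to0$. In both cases,
$$E_R\big[\{\varphi(Y)-E\varphi(c'W)\}1_{I\times J}\big]\to0.$$
By bilinearity, the same holds uniformly for bounded functions of the traits. Types are independent of traits, so conditioning on the types proves the population statement. The sample statement follows from Lemma S2, whose $L^2$ condition holds by (S1), (S6) and Cauchy–Schwarz.

(c) Let $\tilde g(u)=C_n\exp(\sum_l\sigma_l^2\xi_l^2/2)$, with $C_n$ chosen so that $E_Q\,\tilde g_1\tilde g_2=e^{-c^2/2}$. By (S6), the total mass of $L^{-1}t$ tends to the same value. By (S5), the normalized versions of $L^{-1}t$ and $\tilde g_1\tilde g_2q$ are product laws at $\chi^2$ distance $O(\operatorname{tr}\Sigma^6)=o(1)$. So their $L^1$ distance tends to zero.

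Next, $E_Q(\tilde g_1\tilde g_2)^2\le\prod_l(1+C\sigma_l^4)$ is bounded. Under $Q$, the variable $\log(\tilde g_1/\tilde g_2)$ has mean zero and variance $O(c_n^2)$. Hence $\tilde g_1^2=(\tilde g_1\tilde g_2)(\tilde g_1/\tilde g_2)$ is tight. For $g=\min(\tilde g,D)$, Cauchy–Schwarz gives
$$E_Q|\tilde g_1\tilde g_2-g_1g_2|\le C\,Q(\tilde g_1>D)^{1/2},$$
which is below $\delta/2$ for a large $D$. ∎

## S4 Proofs of the Theorems

**Proof of Theorems 1(i) and 2(i).** If $c=\infty$, then $\Lambda\kappa^3\ge1$ and there is nothing to prove. Let $c<\infty$.

In the sample setting, only countably many error terms occur below, as the accuracy parameters can be taken from a sequence. By a diagonal argument, there are events of probability tending to one on which each error term tends to zero. We consider only outcomes in these events.

If the claim fails, there is a sequence of mechanisms, or of outcomes and signings, with $n\to\infty$, $\operatorname{pol}\to0$ and $\operatorname{bal}\ge\Lambda\kappa^3+\varepsilon$. Take $F$ from Lemma S1, and apply Lemma S5 to $KF$ with $\delta=\Delta\varepsilon/2$. Pass to a subsequence along which the number of blocks is constant and all the block quantities below converge. Let $\pi_I$ now denote the limiting masses. On the blocks with $\pi_I>0$, define the symmetric matrices
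$$X_{IJ}=\frac{\lim\langle KF1_{I\times J}\rangle_{T_2}}{\sqrt{\pi_I\pi_J}},\qquad X'_{IJ}=\frac{\lim\langle KFL^{-1}1_{I\times J}\rangle_{T_2}}{\sqrt{\pi_I\pi_J}}.$$
Lemmas S1 and S5 give
$$\operatorname{tr}X^3\ge\Delta(\Lambda\kappa^3+\varepsilon/2). \tag{S7}$$

*The matrix $X'$ is negative semidefinite.* Let $s$ be constant on blocks, with values $s_I\in[-1,1]$, and zero on the blocks with $\pi_I=0$. For any $\delta'>0$, Lemmas S6(c) and S1 give
$$\langle(KF)_{12}L^{-1}s_1s_2\rangle_{T_2}\le\langle(KF)_{12}(sg)_1(sg)_2\rangle_Q+C\delta'+o(1)\le CD^2\operatorname{pol}+C\delta'+o(1).$$
Let $n\to\infty$ and then $\delta'\to0$. The quadratic form of $X'$ at the vector $(\sqrt{\pi_I}\,s_I)_I$ is at most zero, as required.

*The matrix $X-X'$ is small.* The variable $1-e^{-cW-c^2}$ has the sign of $W+c$. Tilting by $e^{-cW}$ moves the mean of $W$ to $-c$, so $E\,e^{-cW}\operatorname{sign}(W+c)=0$. Hence, for $c>0$,
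$$E|1-e^{-cW-c^2}|=E\operatorname{sign}(W+c)=\kappa,$$
and both ends are zero when $c=0$. Use $|F|\le1$, then Lemma S6(b) with $\varphi(y)=|1-e^{-y-c^2}|$, and then Cauchy–Schwarz:
$$|X_{IJ}-X'_{IJ}|\le\frac{\kappa\lim\langle K1_{I\times J}\rangle_{T_2}}{\sqrt{\pi_I\pi_J}}\le\kappa\lim\langle K^21_{I\times J}\rangle_{T_2}^{1/2}.$$
The Frobenius norm of $X-X'$ is therefore at most $\kappa(EK_{12}^2)^{1/2}$.

Since $X'$ is negative semidefinite, each ordered eigenvalue of $X$ is at most the corresponding eigenvalue of $X-X'$. Thus
$$\operatorname{tr}X^3\le\operatorname{tr}(X-X')^3\le\kappa^3(EK_{12}^2)^{3/2}=\Delta\Lambda\kappa^3,$$
which contradicts (S7). ∎

**Proof of Theorems 1(ii) and 2(ii).** Let $\bar S_n=E_QS$ and $F=\operatorname{sign}(S-\bar S_n)$, with $\operatorname{sign}0=1$. By (S6), $Y$ has a nondegenerate normal limit under both $Q$ and $T_2$. So $\tanh\{n(S-\bar S_n)/2\}-F\to0$ in probability under both laws, and it suffices to treat $F$ in both settings.

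Lemma S6(b) with $R=Q$ and $\varphi=\operatorname{sign}$ gives $\sup_s|\langle(KF)_{12}s_1s_2\rangle_Q|=o(1)$. By Lemma S1, this proves the statements about polarization.

Suppose $c<\infty$, and let $Y=S-E_{T_2}S$. By Lemma S6(a), $F=\operatorname{sign}(Y+c^2)$ outside a set of $T_2$-measure $o(1)$. Since $E\operatorname{sign}(cW+c^2)=\kappa$, Lemma S6(b) gives $\|KF-\kappa K\|_\square=o(1)$. Three applications of Lemma S4 show that
$$\langle(KF)_{12}(KF)_{23}(KF)_{31}\rangle_T=\kappa^3\Delta+o(1).$$
If $c=\infty$, Lemma S6(a) and Chebyshev's inequality give $T_2(F\ne1)=O(c_n^{-2})$, so the same display holds with $\kappa=1$. Lemma S1 completes the proof. ∎

**Proof of Theorem 3.** For additive $b$, the weight $K_{12}K_{23}K_{31}/\Delta$ makes the three types independent with law $d\lambda'\propto e^{2\alpha}d\lambda$. The density $d\lambda'/d\lambda$ is bounded above and below. The proofs of Lemmas S3–S5 are therefore unchanged if all flat laws, and the conditional law $\zeta$, draw types from $\lambda'$. We use the brackets in this sense.

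By Lemma S1, $\operatorname{bal}=\langle F_{12}F_{23}F_{31}\rangle_T+o(1)$. By Lemmas S1 and S3, the latter with a single edge and $R'=T_2\otimes T_1$,
$$\operatorname{pol}_\triangle=\sup_s\langle F_{12}s_1s_2\rangle_{T_2}+o(1).$$
Apply Lemma S5 to $F$. For each block $H$, let $s^H$ equal $\bar F_{IH}$ on block $I$. Then
$$\operatorname{bal}\le\sum_H\pi_H\sum_{I,J}\pi_I\pi_J\bar F_{IJ}\,s^H_Is^H_J+\delta+o(1)\le\max_H\langle F_{12}s^H_1s^H_2\rangle_{T_2}+\delta+o(1).$$
The right side is at most $\operatorname{pol}_\triangle+\delta+o(1)$, and $\delta>0$ is arbitrary. ∎

## S5 From Edge Probabilities to the Observed Graph

It remains to prove the lemma used in Lemma S1. We follow the transference method of Conlon and Gowers (2016). We need polynomially small errors, because the edge probabilities vary by factors $n^{o(1)}$.

**Lemma S7 (Transference).** *Let $p=n^{-\beta}$ with $0<\beta<1/2$. Let $P$ be a nonrandom symmetric matrix with zero diagonal and $P_{ij}=n^{o(1)}p$ uniformly in $i\ne j$, and let $G$ have independent edges with these probabilities. With probability tending to one, every signing $A$ of $G$ has a symmetric $B$ with $|B|\le P$ entrywise such that, uniformly in $A$ and $s\in\{\pm1\}^n$,*
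$$\frac{\operatorname{tr}A^3}{\operatorname{tr}G^3}=\frac{\operatorname{tr}B^3}{\operatorname{tr}P^3}+o(1),\qquad\frac{s^\top As}{1_n^\top G1_n}=\frac{s^\top Bs}{1_n^\top P1_n}+o(1),$$
$$\frac{s^\top(A\circ G^2)s}{\operatorname{tr}G^3}=\frac{s^\top(B\circ P^2)s}{\operatorname{tr}P^3}+o(1).$$
*If $A=G\circ F$ for a given nonrandom sign matrix $F$, one may take $B=P\circ F$.*

*Proof.* Put $\epsilon=(1/2-\beta)/40$ and $p'=pn^{-20\epsilon}$, so that $np'^2=n^{40\epsilon}$. Write $X\cdot Y=\sum_{ij}X_{ij}Y_{ij}$. By Chernoff's inequality, we may assume that
$$1_n^\top(G+P)1_n\le n^{2+o(1)}p,\qquad ((G+P)^2)_{ij}\le n^{1+o(1)}p^2\quad\text{for all }i\ne j.$$

**Test matrices.** Let $\mathcal T$ consist of the matrices $(ss'^\top)\circ\psi$ with $s,s'\in\{\pm1\}^n$. Here $\psi$ is either the all-ones matrix or the entrywise truncation to $[-n^\epsilon,n^\epsilon]$ of $\hat X\hat Y/(np'^2)$, where $\hat X,\hat Y\in\{0,\pm1\}^{n\times n}$ each have at most $n^{2+\epsilon/2}p'$ nonzero entries. The family $\mathcal T$ is nonrandom, is closed under negation and transposition, and satisfies $\log|\mathcal T|\le n^{2+\epsilon}p'$.

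We claim that, whenever $|X|,|Y|\le G+P$ entrywise,
$$XY/(np^2)\ \text{ is within } n^{-3\epsilon}\text{ of a member of }\mathcal T\text{ in every off-diagonal entry.} \tag{S8}$$
To see this, let $\hat X_{ij}=\operatorname{sign}X_{ij}$ with probability $|X_{ij}|p'/p$, and zero otherwise. Define $\hat Y$ likewise, with all entries independent. Each matrix has at most $n^{2+o(1)}p'$ nonzero entries in expectation, and $E\hat X\hat Y/(np'^2)=XY/(np^2)$. Each off-diagonal entry of $\hat X\hat Y$ is a sum of independent terms in $[-1,1]$ with total variance at most $n^{40\epsilon+o(1)}$. By the inequalities of Markov and Bernstein, some outcome meets the sparsity bound and has all deviations below $n^{37\epsilon}$. The truncation is then inactive off the diagonal, which proves (S8).

**Uniform concentration.** Let $\mathcal C$ be the convex hull of $\mathcal T$. By random sampling and Hoeffding's inequality, each member of $\mathcal C$ is within $n^{-3\epsilon}$ entrywise of an average of $\lceil n^{9\epsilon}\rceil$ members of $\mathcal T$. There are at most $\exp(n^{2-10\epsilon+o(1)}p)$ such averages. For a fixed $\psi$ bounded by $n^\epsilon$, Bernstein's inequality gives
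$$\Pr\big(|(G-P)\cdot\psi|>n^{2-3\epsilon}p\big)\le2\exp(-n^{2-8\epsilon-o(1)}p).$$
By a union bound, with probability tending to one, every $\phi\in\mathcal C$ satisfies
$$|(G-P)\cdot\psi|\le n^{2-2\epsilon}p\qquad\text{for }\psi=\phi,\ |\phi|,\ F\circ\phi. \tag{S9}$$

**Construction of $B$.** For any signing $A$, the minimax theorem and (S9) give
$$\min_{|B|\le P}\max_{\phi\in\mathcal C}(A-B)\cdot\phi=\max_{\phi\in\mathcal C}\big(A\cdot\phi-P\cdot|\phi|\big)\le\max_{\phi\in\mathcal C}(G-P)\cdot|\phi|\le n^{2-2\epsilon}p.$$
By the symmetries of $\mathcal C$, we may take $B$ symmetric, and then $|(A-B)\cdot\phi|\le n^{2-2\epsilon}p$ on $\mathcal C$. By (S9), the same bound holds for the pairs $(G,P)$ and $(G\circ F,P\circ F)$.

Taking $\phi=ss^\top$ compares the quadratic forms. For the cubic forms, replace one factor at a time. Each difference has the form $(A-B)\cdot\Psi$ or $(G-P)\cdot\Psi$, where $\Psi$ is a product $XY$ as in (S8), possibly multiplied entrywise by $ss^\top$. Its absolute value is at most
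$$np^2\big(n^{2-2\epsilon}p+n^{-3\epsilon}n^{2+o(1)}p\big)\le n^{-\epsilon}(np)^3.$$
Since $1_n^\top P1_n\ge n^{2-o(1)}p$ and $\operatorname{tr}P^3\ge n^{3-o(1)}p^3$, all relative errors tend to zero. ∎

**Proof of Proposition 1.** The bound (S3) holds for every $\beta>0$, so $P_{ij}=n^{-\beta+o(1)}$ uniformly. With probability tending to one, $G$ has $N_E=n^{2-\beta+o(1)}$ edges and at least one triangle, because $\beta<1$. It has at most $n^{3-3\beta+o(1)}=o(N_E)$ triangles, because $\beta>1/2$.

Give a positive sign to every edge that lies in a triangle, and independent fair signs to the others. Then $\operatorname{bal}(A)=1$. Hoeffding's inequality and a union bound over $s\in\{\pm1\}^n$ show that, for some outcome of the signs,
$$\max_ss^\top As\le o(N_E)+C\sqrt{nN_E}=o(N_E).\qquad∎$$
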